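# A Short Proof That Attribute-Efficient Learning Extends to Infinitely Many Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns mistake-bounded learning of boolean functions when the supply of attributes is infinite. Blum, Hellerstein and Littlestone proved that an attribute-efficient algorithm for a projection and embedding-closed class can be converted into an algorithm for the infinite attribute model, and that strong attribute efficiency survives the conversion. We give a simpler proof of both statements, with mistake bounds of the same order or better. A naive simulation already errs only a sublinear number of times in $T$ trials. It therefore cannot be wrong on every trial of a long sequence, and this is all that its conservative version needs in order to have a mistake bound. The resulting algorithm does not compute a bound or estimate any parameter of the target.

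## 1 Introduction

A learner often has a very large vocabulary of attributes, although each object it meets has few of them and the concept to be learned depends on few of them. There are two well-known ways to take advantage of this. Littlestone [5] gave algorithms whose mistake bounds grow slowly with the size of the vocabulary. Blum [1] let the vocabulary be infinite and described each object by listing the attributes that it has.

Blum, Hellerstein and Littlestone [2] showed that, under natural closure conditions, an algorithm of the first kind yields one of the second kind. This is the first of their main results, and it is our subject here. Their results on membership queries are separate, and we do not treat them. Later work has studied attribute efficiency with queries or restricted hypotheses [3] and for particular classes [4]. The proof in [2] is the simplest earlier proof of the general transformation that we know.

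### 1.1 The models

Let $V_\infty=\{v_1,v_2,\ldots\}$ and $V_n=\{v_1,\ldots,v_n\}$. We identify an *instance* with the finite set of variables to which it assigns 1. In each *trial*, a deterministic learner receives an instance $x$, predicts the value $f(x)$ of a fixed unknown *target* $f$, and then learns that value. A wrong prediction is a *mistake*. We write $r$ for the number of variables on which $f$ depends and $s$ for the complexity of $f$ (see Section 2).

In the *MB model*, instances are subsets of $V_n$, given as $n$-bit vectors. An algorithm for this model is *attribute-efficient* if it spends time polynomial in $n$ and $s$ on each trial and makes at most $Q(r,s)n^\alpha$ mistakes, for a polynomial $Q$ and a constant $0<\alpha<1$. It is *strongly attribute-efficient* if the same holds with $Q(r,s)\log n$ mistakes. We use these bounds only for $n\ge2$, and logarithms are to base 2. Enlarging $Q$ if necessary, we take it to be nondecreasing and at least 1.

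In the *IMB model*, instances are finite subsets of $V_\infty$, given as lists. For a finite sequence of trials, let $m$ be the size of the largest instance, or 2 if that is larger. Let $\hat m$ be the length in bits of the longest instance. A class is *learnable* in this model if some algorithm makes a number of mistakes polynomial in $m$, $r$ and $s$, and spends time polynomial in $\hat m$, $r$ and $s$ on each trial. The algorithm is given none of these quantities. (The bounds obtained in [2] depend on $r$ in the same way. This parameter can be omitted when $r$ is polynomially bounded in $s$, as it is for formula size.)

### 1.2 Overview of the results and the proof

We prove Theorems 1 and 3 of [2], and keep their numbers for ease of comparison.

The proof in [2] stores variables in a table whose capacity is fixed in advance. Entries made during a trial are provisional and are withdrawn if the prediction is correct. The algorithm finds a sufficient capacity by solving an inequality that involves $m$, $Q(r,s)$ and the dependence of the mistake bound on $n$. Since $m$ and $Q(r,s)$ are unknown, an outer procedure guesses both, watches the instance sizes and the mistake count, and restarts when either guess is refuted. The analysis sums over pairs of guesses.

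We begin with a weaker goal: few mistakes *relative to the number of trials*. For this it is enough to number all variables as they appear and to use a copy of the MB algorithm large enough to hold them. Since $T$ trials expose at most $mT$ variables, this simulation makes $O(Q\cdot(mT)^\alpha)$ mistakes. We then make the whole simulation conservative, so that it remembers only the trials on which it erred. On those trials the number of mistakes *equals* $T$, and so $T$ is bounded. The capacity calculation, the provisional entries, both guesses and the double sum are no longer needed. One geometric series remains.

The ingredients are not new. Numbering variables by first appearance, and justifying this by the closure properties, come from [2]. Doubling and squaring are standard devices, which [2] applies to its guesses. Making a learner conservative goes back at least to [5]. Bounding a number of mistakes by a sublinear function of itself is familiar from the perceptron convergence theorem [6], and here it replaces the capacity inequality of [2]. Our contribution is the intermediate bound in terms of $T$, which allows conservativeness to be used just once, at the end.

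## 2 Further definitions

If $g$ is a boolean function of the variables $V$ and $\varphi:V\to V'$ is injective, the *embedding* $\varphi(g)$ is the function of the variables $V'$ given by $\varphi(g)(x)=g(\varphi^{-1}(x))$. A *projection* of $g$ is obtained by fixing some of its variables to constants.

A concept class $C$ consists of a set $C_n$ of functions of $V_n$ for each $n$. It is *projection and embedding-closed* (p.e.c.) if every $g\in C_k$ satisfies two conditions:

- Each projection of $g$ lies in $C_j$ once its $j$ free variables are renamed $v_1,\ldots,v_j$.
- Each embedding of $g$ into $V_n$ lies in $C_n$.

The class $C_\infty$ consists of the embeddings into $V_\infty$ of the members of all the $C_k$.

As in [2], the complexity measure $s$ is assumed to be unchanged by embeddings and not increased by projections. The number of relevant variables has the same two properties. Once a target is fixed, we abbreviate $Q(r,s)$ to $Q$.

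## 3 From an attribute-efficient MB algorithm to an IMB algorithm

Let $c_\alpha=2^\alpha/(1-2^{-\alpha})$.

**Theorem 1** *Let $C$ be a p.e.c. class that has an attribute-efficient MB algorithm, with mistake bound $Q(r,s)n^\alpha$. Then $C_\infty$ is learnable in the IMB model, with at most*

$$(c_\alpha Q)^{1/(1-\alpha)}\,m^{\alpha/(1-\alpha)}$$

*mistakes.*

We derive the theorem from a lemma whose bounds are allowed to grow with the number of trials. The lemma is proved at the end of the section.

**Lemma 2** *Let $C$ be a p.e.c. class, and let $\mathcal A$ be a polynomial-time MB algorithm for $C$ with mistake bound (a) $Q(r,s)n^\alpha$ or (b) $Q(r,s)\log n$. There is an algorithm $\mathcal D$ that, in any $T\ge1$ trials with a target in $C_\infty$, makes at most*

$$\text{(a)}\quad c_\alpha Q\,(mT)^\alpha\qquad\text{or}\qquad\text{(b)}\quad 4Q\log(mT)$$

*mistakes, respectively. Its total running time is polynomial in $T$, $\hat m$ and $s$.*

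**Proof of Theorem 1 (from Lemma 2):** Algorithm $\mathcal B$ stores, in order, the labeled instances on which it has erred. To predict on $x$, it runs $\mathcal D$ from the beginning on the stored sequence followed by $x$, and returns the last prediction of $\mathcal D$.

Suppose that $\mathcal B$ has so far erred on $x_1,\ldots,x_M$, where $M\ge1$. For each $t$, its wrong prediction on $x_t$ was the one that $\mathcal D$ makes on $x_t$ after seeing $x_1,\ldots,x_{t-1}$. So when $\mathcal D$ is run on $x_1,\ldots,x_M$, it errs in all $M$ trials. By Lemma 2(a),

$$M\le c_\alpha Q\,(mM)^\alpha .$$

Dividing by $M^\alpha$ and raising to the power $1/(1-\alpha)$ gives the stated bound. Each prediction of $\mathcal B$ simulates at most $M+1$ trials of $\mathcal D$, and hence takes polynomial time. □

This bound has the same order as the bound $O(m^{\alpha/(1-\alpha)}Q^{1+\alpha/(1-\alpha)})$ of [2]. The same argument handles strong attribute efficiency.

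**Theorem 3** *Let $C$ be a p.e.c. class that has a strongly attribute-efficient MB algorithm, with mistake bound $Q(r,s)\log n$. Then $C_\infty$ is learnable in the IMB model with at most $8Q\log(8mQ)$ mistakes. In particular, the IMB algorithm is strongly attribute-efficient: its mistake bound is at most $\log m$ times a polynomial in $r$ and $s$.*

**Proof:** Define $\mathcal B$ and $M$ as before, now using Lemma 2(b). Since $\log z\le z$ for all $z>0$,

$$M\le 4Q\log(mM)=4Q\log(8mQ)+4Q\log\frac{M}{8Q}\le 4Q\log(8mQ)+\frac M2 .$$

Thus $M\le 8Q\log(8mQ)\le 8Q(4+Q)\log m$. The time bound follows as before. □

For comparison, the bound stated in [2] is $O(Q\log Q\log m)$ in general, and $2Q\log(3mQ)$ when $Q$ and $m$ are supplied to the learner. Theorem 3 attains the latter order without them. It remains to construct $\mathcal D$.

**Proof of Lemma 2:** In case (a), let $N=\{2,4,8,16,\ldots\}$, each member twice the preceding one. In case (b), let $N=\{2,4,16,256,\ldots\}$, each member the square of the preceding one. For each $n\in N$, algorithm $\mathcal D$ has a separate copy $\mathcal A_n$ of $\mathcal A$ on $n$ variables, which it starts when first needed. It also keeps a list $u_1,\ldots,u_d$ of the distinct variables seen so far. On an instance $x$ it does the following.

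1. Append the new variables of $x$ to the list, and take the least $n\in N$ with $n\ge d$.
2. Give $\mathcal A_n$ the instance $\{v_i:u_i\in x\}$, return its prediction, and pass it the label $f(x)$ when that arrives.

Fix a sequence of $T$ trials. For the analysis, extend the final list to an infinite sequence $u_1,u_2,\ldots$ of distinct variables. No variable ever changes its place in the list, so every label passed to $\mathcal A_n$ agrees with the function

$$f_n(y)=f(\{u_i:v_i\in y\}),\qquad y\subseteq V_n .$$

Write $f=\varphi(g)$ with $g\in C_k$. We obtain $f_n$ from $g$ by renaming $v$ as $v_i$ whenever $\varphi(v)=u_i$ with $i\le n$, and fixing the other variables of $g$ to 0. This is a projection followed by an embedding. Hence $f_n$ lies in $C_n$, has at most $r$ relevant variables, and has complexity at most $s$. So $\mathcal A_n$ makes at most $Qn^\alpha$ mistakes in case (a), and at most $Q\log n$ in case (b).

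Let $n^*$ be the largest $n$ used. Since $d\le mT$ throughout, we have $n^*\le 2mT$ in case (a) and $n^*\le(mT)^2$ in case (b). Adding the mistakes of the copies, from $n^*$ downward, gives at most

$$\text{(a)}\quad Q\,(n^*)^\alpha\,(1+2^{-\alpha}+2^{-2\alpha}+\cdots)\le c_\alpha Q\,(mT)^\alpha,$$

$$\text{(b)}\quad Q\,(\log n^*)\,(1+\tfrac12+\tfrac14+\cdots)\le 4Q\log(mT).$$

Finally, each trial of $\mathcal D$ makes at most $m$ searches in a list of at most $mT$ names, each of at most $\hat m$ bits, and runs one trial of $\mathcal A$ on at most $(mT)^2$ variables. The total time is therefore polynomial in $T$, $\hat m$ and $s$. □
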